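# Learning Character Strings from Arbitrary Priors via Sequence-Alignment Mastermind Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many longest-common-subsequence scores an attacker needs to identify a string $Q$ of length $N$ over $K$ letters, when he may adaptively submit guesses of polynomial length. Goodrich showed that $(N+1)K$ scores suffice, and fewer under Zipf's Law. We show that the attacker can exploit any prior distribution $\mu$ that he knows, whatever its correlations. For every $d\ge2$, there is a randomized attack that is always correct and uses, in expectation, at most
$$\frac{2\log(1/\mu(Q))}{\log d}+O\!\left(\min\{dK^2,\ \sqrt{dN}\log K\}\,\log^7N\right)$$
scores. This gives $(2+o(1))N\log K/\log N$ for every string and every alphabet, which is within a factor $2+o(1)$ of optimal. The same factor is achieved for every prior of entropy $N^{1-o(1)}$ when $K=N^{O(1)}$, and a constant factor for every prior of entropy $N^{\Omega(1)}$ when $K=N^{o(1)}$. This attack may take exponential time. For $K=N^{o(1)}$ we also give a deterministic polynomial-time attack that uses $(2+o(1))N\lceil\log K\rceil/\log N$ scores.

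## 1 Introduction

In *sequence-alignment Mastermind*, Alice holds a string $Q$ of length $N$ over an alphabet $\Sigma$ of size $K\ge2$, and Bob tries to identify it. In each round Bob submits a *guess* $V$ and receives the *score* $a(Q,V)$, the length of a longest common subsequence (LCS) of $Q$ and $V$. Goodrich [7] introduced this game to measure what repeated privacy-preserving comparisons reveal about a genomic sequence.

Theorem 2 of [7] states that $(N+1)K$ guesses suffice. It also states that $K+KN/H_{N,s}$ guesses suffice when the letter counts follow Zipf's Law with parameter $s\ge 1$, where $H_{N,s}=\sum_{i\le N}i^{-s}$. That attack extracts at most one bit from most of its scores, although a score can take $N+1$ values. We ask how much of this capacity Bob can use, and whether he can still use it when his prior knowledge of $Q$ is arbitrary.

### 1.1 Previous Related Work

A score tells Bob whether $V$ is a subsequence of $Q$. Skiena and Sundaram [15] reconstruct a string from $O(N\log K+K\log N)$ such yes/no answers by merging its restrictions to subalphabets. Afshar *et al.* [1] improve the count to $N\lceil\log K\rceil+K\lceil\log N\rceil$. For binary strings, Hu *et al.* [8] give $N+2$ adaptive edit-distance queries and an $\Omega(N/\log N)$ lower bound. Their recent paper [9] gives $2N+2$ non-adaptive LCS queries, using the embedding of $Q$ in a periodic word, and treats larger alphabets one pair of letters at a time. We use merging, periodic words and pairs of letters below. All these upper bounds are at least linear in $N$.

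The closest work on general prior knowledge is that of Fici, Prezza and Venturini [6]. They recover a binary string that compresses to $\tau$ bits from $O(\tau)$ substring queries, in exponential time. Their queries also yield one bit each.

More is known when the score is a sum over positions. Erdős and Rényi [5] analyzed random coin weighings. Lindström [10] and Cantor and Mills [2] found explicit schemes with $(2+o(1))N/\log N$ weighings. Chvátal [4] applied random guesses to ordinary Mastermind, and Martinsson and Su [13] and Martinsson [12] determined its query complexity up to constant factors. These methods rely on additivity, which LCS scores lack.

We obtain additivity from the principle that cheap alignments must meet in any region that is far from periodic. Cassis, Kociumaka and Wellnitz [3] developed this principle, through self-edit distance, for computing edit distances between known strings. We prove a one-sided version for strings that are mostly unknown. To find the aperiodic regions we use the halving algorithm (see Littlestone [11]).

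### 1.2 Attack Scenario

Bob knows $N$ and $\Sigma$, chooses his guesses adaptively, and receives exact scores. A guess may be any string over $\Sigma$. Ours have length $O(KN^2)$, whereas those of [7] have length at most $N$.

Bob may also know a *prior*, that is, a probability distribution $\mu$ on $\Sigma^N$. For example, $\mu$ may be a Markov model, a model of mutations of a reference sequence, or the uniform distribution on a list of suspects. All our attacks output $Q$ with certainty. Logarithms are to base 2, and $o(1)$ refers to $N\to\infty$.

### 1.3 Our Results

Our main result, Theorem 2, is the bound displayed in the abstract. It holds for every prior and every string in its support, and it has the following consequences for the expected number of guesses.

- For every $K\ge 2$ and every $Q$, $(2+o(1))N\log K/\log N$ guesses suffice. At least $N\log K/\log(N+1)$ are necessary in the worst case.
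- Under Zipf's Law with a fixed $s>1$, $K+O(N/\log N)$ guesses suffice. The bound of [7] is $\Theta(KN)$ in this case.
- Let $Q$ be drawn from a prior of entropy $h$. If $K\log N=h^{o(1)}$, then $(2+o(1))h/\log h$ guesses suffice. As a function of $h$, this is best possible up to a factor $2+o(1)$.
- If $h=N^{1-o(1)}$ and $K=N^{O(1)}$, then $(2+o(1))h/\log N$ guesses suffice. Every attack on that same prior needs $h/\log(N+1)$.

Theorem 2 places no bound on running time. We therefore also prove the following.

- For fixed $\varepsilon>0$ and $K\le N^{1-\varepsilon}$, a deterministic polynomial-time attack uses at most $(2+o(1))N\lceil\log K\rceil/\log(N/K)$ guesses (Theorem 1).

## 2 Views of the Unknown String

Let $L=\lceil\log N\rceil$. We assume that $N$ exceeds a sufficiently large absolute constant. Write $X\sqsubseteq Y$ if $X$ is a subsequence of $Y$, and write $Q|_A$ for the subsequence of $Q$ formed by the letters in $A$. Let $Z_A$ be a list of the letters of $A$ repeated $N$ times. It contains every word of length at most $N$ over $A$ as a subsequence.

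The *deficit* $\delta(X,Y)=|X|-a(X,Y)$ is the least number of deletions that make $X$ a subsequence of $Y$. It satisfies
$$\delta(XX',YY')\le\delta(X,Y)+\delta(X',Y').\tag{1}$$

Fix a transitive relation $\prec$ on letters. A *chain* is a word, possibly empty, in which each letter is $\prec$ the next. A pair $X=X_1\cdots X_r$, $Y=Y_1\cdots Y_r$ is *framed* if

- every block $Y_j$ is a chain, and
- every block $X_j$ is nonempty, and for $j<r$ its last letter is not $\prec$ the first letter of $X_{j+1}$.

By transitivity, an alignment cannot match the last letter of $X_j$ and the first letter of $X_{j+1}$ into the same block of $Y$. Both strings have $r$ blocks, so for a framed pair
$$X\sqsubseteq Y\quad\Longleftrightarrow\quad X_j\sqsubseteq Y_j\text{ for all }j.\tag{2}$$

We use two ways of cutting the unknown string into blocks, which we call *views*. In each view a word has a *type*, which is a set. The type of a subsequence of a word is contained in the type of that word. We write $w_j$ for the type of the $j$th unknown block.

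### 2.1 The Run View

Bob orders $\Sigma$ and takes $\prec$ to be $<$. The blocks $Q_1,\dots,Q_r$ are the maximal strictly increasing substrings of $Q$. The type of a word is its set of letters, so $w_1,\dots,w_r$ determine $Q$.

Let $\pi$ list $\Sigma$ in increasing order. The longest prefix of $Q$ that embeds in $\pi^j$ is $Q_1\cdots Q_j$, so Bob finds $r$ by binary search. Given sets $y_1,\dots,y_r\subseteq\Sigma$, the *upper guess* $V$ has as its $j$th block the letters of $y_j$ in increasing order. The pair $(Q,V)$ is framed.

### 2.2 The Gap View

Let $A$ and $B$ be disjoint nonempty subalphabets for which Bob knows $Q|_A$ and the length of $Q|_B$. Fix $c\in A$, and let $Q'$ be $Q|_{A\cup B}$ followed by $c$. For a word $U$ over $A\cup B$ we have $a(Q',Uc)=a(Q,U)+1$. Hence Bob can score against $Q'$ any such guess that ends in $c$.

Write $Q'=G_1c_1\cdots G_rc_r$, with known letters $c_j\in A$ and unknown *gaps* $G_j\in B^*$. The blocks are the words $G_jc_j$. Put $x\prec x'$ exactly when $x\in B$. The type of a word is $\{*\}$ if it contains a letter of $B$, and $\emptyset$ otherwise. Given types $y_1,\dots,y_r$, we define two guesses.

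- The *upper guess* $V$ has $j$th block $Z_Bc_j$ if $y_j=\{*\}$, and $c_j$ otherwise. The pair $(Q',V)$ is framed.
- When $B=\{b\}$, the *lower guess* $V$ has $j$th block $bc_j$ if $y_j=\{*\}$, and $c_j$ otherwise. The pair $(V,Q')$ is framed.

The types in the two views $(A,B)$ and $(B,A)$, together with $Q|_A$ and $Q|_B$, determine $Q|_{A\cup B}$. Indeed, they show where $Q|_A$ and $Q|_B$ break into maximal stretches, and which alphabet comes first.

### 2.3 Reading Blocks

The *deficit of a guess* is $\delta(X,Y)$ for the framed pair just described. Bob knows $|X|$, so he can compute the deficit from the score. By (2), an upper guess has deficit zero exactly when $w_j\subseteq y_j$ for all $j$. A lower guess has deficit zero exactly when $y_j\subseteq w_j$ for all $j$.

When we use the run view in Lemmas 1–5, we assume that every block of $Q$ has at most $L$ letters. Section 5.2 arranges this. Set
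$$(\ell,\Gamma)=(L,\ L\log K)\ \text{ in the run view},\qquad(\ell,\Gamma)=(1,1)\ \text{ in a gap view}.$$
Thus $|w_j|\le\ell$ and $r\le N+1$ in both views.

**Lemma 1.** *Bob can read any one type $w_j$ with $O(\Gamma)$ guesses. Given predicted types $u_i,\dots,u_r$, he can find the first $j\ge i$ with $w_j\ne u_j$, or learn that there is none, with $O(L^2)$ guesses.*

**Proof.** An upper guess that restricts only $y_j$ tells whether $w_j$ meets a chosen set. Binary splitting therefore reads $w_j$ with $O(\Gamma)$ guesses.

For the second claim, by binary search it suffices to test with $O(L)$ guesses whether $w_j=u_j$ throughout an interval $J$. One upper guess tests whether $w_j\subseteq u_j$ throughout $J$. Suppose that it does.

In a gap view it remains to count the nonempty gaps in $J$. For $0\le j<r$, the number of nonempty gaps after block $j$ is the least $t$ such that
$$Q'\sqsubseteq Z_Bc_1\cdots Z_Bc_j\,(Z_AZ_B)^tZ_Ac.$$
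This is because the longest prefix of $Q'$ that embeds in $Z_Bc_1\cdots Z_Bc_j$ consists of the first $j$ blocks. Two binary searches give the count.

In the run view, the number of copies of a letter $x$ after block $j$ is likewise the least $t$ such that $Q\sqsubseteq\pi^j(Zx)^tZ$, where $Z=Z_{\Sigma\setminus\{x\}}$. Let $U$ list the sets $u_j$, for $j\in J$, each in increasing order, and let $Q_J$ be the concatenation of the blocks in $J$. Equality holds on $J$ exactly when $U\sqsubseteq Q_J$. Let $x$ and $x'$ be the first and last letters of $U$. Bob finds the number $\alpha$ of copies of $x$ before $J$ and the number $\beta$ of copies of $x'$ after $J$. Then $U\sqsubseteq Q_J$ exactly when $x^\alpha U(x')^\beta\sqsubseteq Q$, which one more guess decides. ∎

## 3 Making Sequence-Alignment Scores Add

Bob would like one guess to make tests in many regions of $Q$ and return the sum of the outcomes. The obstacle is that an alignment may shift by a few blocks and thereby evade many tests. We prevent this by separating the regions with known stretches that no cheap shifted alignment can cross.

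### 3.1 Anchors

For an integer $k\ge1$, a *$k$-anchor* is an interval of block indices consisting of a margin of $2k$ indices, a *core*, and another margin of $2k$ indices. The core consists of $36k\ell$ consecutive intervals, called *epochs*. For every $s\in\{1,\dots,2k\}$, every epoch must contain an index $j$ with $w_j\ne w_{j-s}$.

An alignment of a framed pair has a *cut at $j$* if it matches $X_1\cdots X_j$ only into $Y_1\cdots Y_j$, and the rest of $X$ only into the rest of $Y$.

**Lemma 2.** *Let $(X,Y)$ be framed, with $\delta(X,Y)\le k$. Let $J$ be a $k$-anchor such that $X_j$ and $Y_j$ both have type $w_j$ for all $j\in J$. Then every optimal alignment has a cut at some $j\in J$.*

**Proof.** Fix an optimal alignment. Call $j$ *damaged* if $X_j$ has an unmatched letter. At most $k$ indices are damaged. For undamaged $j$, let $p_j$ and $q_j$ be the indices of the blocks of $Y$ that receive the first and last letters of $X_j$. Form the *shift sequence*: it starts with $0$, lists $p_j-j$ and $q_j-j$ for each undamaged $j$ in order, and ends with $0$.

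We have $p_j\le q_j$, and $q_j+1\le p_{j+1}$ when $j$ and $j+1$ are both undamaged. So the sequence can fall only across a stretch of damaged indices. Across a stretch of $t\ge1$ such indices, including one at either end, it falls by at most $t+1\le2t$. Its total fall is therefore at most $2k$. Its total rise equals its total fall, and all its terms lie in $[-2k,2k]$.

Call $j<r$ *steady* if $j$ and $j+1$ are undamaged and their four terms have a common value $s(j)$. Damage excludes at most $2k$ indices. There are at most $2k$ rising steps, and each excludes at most two more. So at most $6k$ indices $j<r$ are not steady. For steady $j$ we have $X_j\sqsubseteq Y_{j+s(j)}$. Also $X_{j+1}$ goes into the next block of $Y$, so the map $j\mapsto j+s(j)$ is strictly increasing on steady indices.

A steady index with $s(j)=0$ is a cut. Suppose that the core contains no such index, and let $M$ be the set of steady indices in the core. For $j\in M$ we have $j+s(j)\in J$, and hence $w_j\subseteq w_{j+s(j)}$. By injectivity,
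$$\sum_{j\in M}\bigl(|w_{j+s(j)}|-|w_j|\bigr)\le\sum_{j\in J\setminus M}|w_j|\le(4k+6k)\ell.$$
Call an index of the core *good* if it is steady and $w_j=w_{j+s(j)}$. At most $6k+10k\ell\le16k\ell$ indices of the core are not good. The good ones thus form at most $16k\ell+1$ maximal intervals $I_1,I_2,\dots$, listed from left to right. On $I_i$ the shift has a constant value $s_i\ne0$.

Put $s_i^+=\max\{s_i,0\}$. Every $j$ in the translate $I_i+s_i^+$ satisfies $w_j=w_{j-|s_i|}$. This translate cannot contain a whole epoch, so it contains at most one right endpoint of an epoch.

Next we count the core indices that no translate covers. Translation widens the space before $I_1$ by $s_1^+$. It widens the space between $I_i$ and $I_{i+1}$ by $s_{i+1}^+-s_i^+$, and it does not widen the space after the last interval. The positive widenings sum to at most the total rise, which is at most $2k$. So at most $16k\ell+2k$ core indices are uncovered.

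The number of epochs is therefore at most $(16k\ell+1)+(16k\ell+2k)<36k\ell$, a contradiction. ∎

An anchor may be very long. It is nevertheless cheap to learn, because a long anchor is mostly periodic.

**Lemma 3.** *Let $k=N^{O(1)}$. Starting at any block, Bob can learn the types of consecutive blocks until they form a $k$-anchor or he reaches the end of the string. This takes $O(kL^3\Gamma)$ guesses and deterministic polynomial time.*

**Proof.** Bob reads the margins directly. In the core he maintains a set of *live* shifts, initially $\{1,\dots,2k\}$. He predicts $w_j$ to be the most common value of $w_{j-s}$ over live $s$, with a fixed rule for ties. Once $w_j$ is known, he removes each $s$ with $w_{j-s}\ne w_j$. When no shift is left, he ends the epoch and restores all the shifts.

A correct prediction leaves some shift live, and a wrong one removes at least half of them. Each epoch thus contains $O(L)$ mistakes and ends with one.

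To reach the next mistake, Bob runs the predictor to the end of the string as though it were always right. By Lemma 1, he finds its first error and reads that block with $O(L^2+\Gamma)$ guesses. The total is $O(k\ell L(L^2+\Gamma))=O(kL^3\Gamma)$. ∎

### 3.2 Probes

A *cell* is a pair $(j,x)$, where $x\in\Sigma$ in the run view and $x=*$ in a gap view. It is *occupied* if $x\in w_j$, and *vacant* otherwise. A *target* is a known set $T$ of cells with a hidden subset $E=E(Q)$, of one of three kinds.

1. In the run view, $T$ consists of all cells, and $E$ of the occupied ones.
2. In a gap view, $T$ has no two cells in consecutive blocks, and $E$ consists of its occupied cells.
3. In a gap view with $|B|=1$, $T$ is arbitrary, and $E$ consists of its vacant cells.

For kinds 1 and 2, the *probe* of $S\subseteq T$ is the upper guess whose sets $y_j$ contain exactly the cells outside $S$. For kind 3, it is the lower guess whose sets $y_j$ contain exactly the cells of $S$. In each case the deficit is zero exactly when $S\cap E=\emptyset$.

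Binary splitting therefore finds $S\cap E$ with $O(1+|S\cap E|\log(|S|+1))$ probes. In particular, a target of kind 1 reveals $Q$ in $O(N\log(NK))$ guesses, whatever the block lengths. We call this the *fallback attack*.

A *candidate* is a string $R\in\Sigma^N$ that would have produced all the scores seen so far. The procedures above are correct for every string. So a candidate has the same number of blocks as $Q$, and the same types on all blocks that Bob has learned. We write $E(R)$ for its hidden subset of $T$.

**Lemma 4.** *Let the blocks be partitioned into $m$ intervals, called pieces. With $O(mL^5\Gamma)$ guesses and in deterministic polynomial time, Bob can learn the types of a set of blocks that includes the first block of each piece. Call the other blocks open.*

*For any target and any set $S\subseteq T$ of cells in open blocks, he can then form a guess, the pinned probe of $S$, with the following property. Let $R$ be a candidate, let $S_i$ be the part of $S$ in piece $i$, and let $n_i=|S_i\cap E(R)|$. There are integers $f_i(R,S_i)$, depending on $S$ only through $S_i$, such that*
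$$\min\{n_i,1\}\le f_i(R,S_i)\le n_i.$$
*If $n_i\le L$ for all $i$, then the deficit of the pinned probe against $R$ is $\sum_if_i(R,S_i)$.*

**Proof.** Append empty pieces until their number is a power of two, and make the pieces the leaves of a complete binary tree. Consider an internal node with $g$ leaves whose right half is nonempty. Starting at the first block of that half, Bob uses Lemma 3 to learn two consecutive $gL$-anchors. He stops early only at the end of the string.

Call every block learned in this way *pinned*. Each level of the tree costs $O(mL^4\Gamma)$ guesses, which gives the stated total. Each scan begins at the start of a piece, so the pinned blocks of a piece form a prefix of it. Bob also reads the first unpinned block of each piece, but does not pin it. The remaining unpinned blocks are the open ones.

The pinned probe of $S$ is the probe of $S$, modified by setting $y_j=w_j$ on pinned blocks. Let $(X,Y)$ be its framed pair for $R$. On a pinned block, $X_j\sqsubseteq Y_j$ and both have type $w_j$. If all blocks are pinned, the deficit is zero and we are done.

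Otherwise we assign an interval of blocks to each node that has an unpinned block. The unpinned blocks in this interval will be exactly those of the node. The root receives all blocks. If only one child of a node has unpinned blocks, that child inherits the node's interval. If both do, the node's scan lies between an unpinned block on the left and one on the right. It was therefore completed, and its two anchors lie inside the node's interval. We split the interval between the two anchors and give the parts to the children.

For an interval $I$, write $\delta_I$ for the deficit of the framed pair formed by the blocks in $I$. Let $f_i=\delta_{I_i}$, where $I_i$ is the interval of piece $i$, and let $f_i=0$ if that piece has no interval. Then $f_i$ depends on $S$ only through $S_i$. By (2), it is zero exactly when $n_i=0$.

We claim that $f_i\le n_i$. For kinds 1 and 3, delete from $X$ the one letter corresponding to each cell of $S_i\cap E(R)$. For kind 2, consider such a cell in block $j$. Block $j$ is open, so block $j-1$ is an unpinned block of the same piece. Its cell is not in $T$, and so $Y_{j-1}=Z_Bc_{j-1}$. After deleting $c_{j-1}$ from $X$, we have
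$$G_{j-1}G_jc_j\sqsubseteq Y_{j-1}Y_j,$$
where the gaps are those of $R$. These pairs of blocks are disjoint for different cells, which proves the claim.

Now suppose that $n_i\le L$ for all $i$. Consider a node with $g$ leaves whose interval $I$ is split into $I'$ and $I''$. By (1), $\delta_I\le gL$. By Lemma 2, an optimal alignment on $I$ has a cut $j'$ in the first anchor and a cut $j''$ in the second. Hence $\delta_I$ is at least the deficit of the part of $I$ up to $j'$ plus the deficit of the part after $j''$.

The blocks between the cuts are pinned and each has deficit zero. By (1), those two deficits are at least $\delta_{I'}$ and $\delta_{I''}$, respectively. So $\delta_I\ge\delta_{I'}+\delta_{I''}$, and equality holds by (1). Induction on the tree completes the proof. ∎

## 4 A Deterministic Mastermind Attack

We first apply Lemma 4 without a prior. We use the following coin-weighing theorem [2, 10]. For each $m$, one can construct in polynomial time a family of $(2+o(1))m/\log m$ subsets of $\{1,\dots,m\}$ such that any subset can be recovered, in polynomial time, from the sizes of its intersections with them.

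Suppose that $K\le N^{1-\varepsilon}$. Bob guesses $c^N$ for each letter $c$ and so learns its count $N_c$. Let
$$H_0=\sum_{c:\,N_c>0}\frac{N_c}{N}\log\frac N{N_c},\qquad \eta=\min\{\lceil\log K\rceil,\ H_0+1\}.$$
He builds a Huffman tree for the letters that occur and works from its leaves to its root. At a node whose children have alphabets $A$ and $B$, he learns the gap views $(A,B)$ and $(B,A)$, which give him $Q|_{A\cup B}$. The Huffman code has average length at most $\eta$. So there are at most $2K$ views, with at most $N\eta+2K$ blocks in all.

In a view with $r\le N/(KL^2)$ blocks, Bob reads each block directly. All such views together cost $O(N/L^2)$ guesses.

In a larger view, he forms $m=\lceil r/L^7\rceil$ pieces of $L^7$ blocks each, the last possibly shorter. Here $mL^7=(1+o(1))r$ and $\log m\ge(1-o(1))\log(N/K)$. Applying Lemma 4 costs $O(r/L^2)$ guesses.

For each of the $L^7$ positions within a piece, let $T$ contain the cells of the open blocks at that position. This is a target of kind 2 with at most one cell per piece. The pinned probe of any $S\subseteq T$ therefore has deficit exactly $|S\cap E|$, and the coin-weighing theorem finds $E$. The whole view costs at most
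$$L^7\cdot\frac{(2+o(1))m}{\log m}+O\!\left(\frac r{L^2}\right)\le\frac{(2+o(1))\,r}{\log(N/K)}$$
guesses. Summing over the views proves the following.

**Theorem 1.** *Fix $\varepsilon>0$, and let $2\le K\le N^{1-\varepsilon}$. Bob can identify any $Q\in\Sigma^N$ deterministically and in polynomial time with at most*
$$(2+o(1))\,\frac{N\min\{\lceil\log K\rceil,\ H_0+1\}}{\log(N/K)}$$
*sequence-alignment guesses, where $H_0$ is the entropy of the letter frequencies of $Q$.*

For $K=2$ the guesses can be kept to length $2N+2$. Bob uses lower guesses and targets of kind 3 throughout. In Lemma 1 he tests $u_j\subseteq w_j$ instead of the reverse inclusion. He counts the nonempty gaps after block $j$ as the largest $t\le r-j$ with $c^j(bc)^t\sqsubseteq Q'$.

## 5 Exploiting an Arbitrary Prior

We now let Bob use a prior $\mu$ of full support; we remove this assumption at the end of the section. He keeps a *pool* of strings, initially $\Sigma^N$. After every guess he removes the strings that disagree with its score, and he will sometimes remove others. Let $\Phi$ be the $\mu$-measure of the pool. While $Q$ is in the pool, $\Phi\ge\mu(Q)$. We will charge most guesses to the decrease of $\log\Phi$.

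### 5.1 Approximating a Target

We use the Kolmogorov–Rogozin inequality [14]. There is an absolute constant $C_0\ge1$ such that independent integer random variables $F_i$ satisfy
$$\max_z\Pr\Bigl[\sum_iF_i=z\Bigr]\le C_0\Bigl(\sum_i\bigl(1-\max_z\Pr[F_i=z]\bigr)\Bigr)^{-1/2}.\tag{3}$$
Set $C=256C_0^2$, and write $\oplus$ for symmetric difference.

**Lemma 5.** *Let $d\ge2$ and $Cd\le D\le\Delta\le N+1$. Suppose that $Q$ is in the pool and that a given target has $|E(Q)|\le\Delta$. There is a randomized procedure that, except with probability $O(N^{-5})$, keeps $Q$ in the pool, outputs a string $R$ from the pool with $|E(R)\oplus E(Q)|\le D$, and uses at most*
$$\frac{2\log(\Phi/\Phi')}{\log d}+O\!\left(\frac{d\Delta}{D}L^6\Gamma\right)$$
*guesses. Here $\Phi$ and $\Phi'$ are the measures of the pool before and after the procedure.*

**Proof.** Let $\rho=Cd/(2D)$. Then $\rho\le1/2$ and $\rho\Delta\ge1$.

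*Choosing the pieces.* Bob samples each cell of $T$ independently with probability $\min\{1,8\rho L\}$. He finds the sampled cells of $E(Q)$ by binary splitting, and starts a new piece at every block that contains one. By a Chernoff bound, he finds at most $48\rho\Delta L$ cells, except with probability at most $N^{-5}$.

A fixed interval of blocks holding more than $1/\rho$ cells of $E(Q)$ has none of them sampled with probability at most $e^{-8L}$. There are at most $(N+1)^2$ intervals. So, except with probability $O(N^{-5})$, each piece has at most $1/\rho$ cells of $E(Q)$ outside its first block.

Bob applies Lemma 4 to these pieces. He then removes from the pool each $R$ that has more than $1/\rho$ cells of $E(R)$ in the open blocks of some piece. Outside the exceptional events, $Q$ stays in the pool and the cost so far is $O(\rho\Delta L^6\Gamma)$. We assume this from now on.

*One random probe.* Let $S$ contain each cell of $T$ in an open block independently with probability $\rho$. Call a member $R$ of the pool *far* if $|E(R)\oplus E(Q)|>D$. We claim that a far $R$ gives the same score as $Q$ on the pinned probe of $S$ with probability at most $d^{-1/2}$.

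The sets $E(R)$ and $E(Q)$ differ only in open blocks. Let $e_i$ be the number of differences in piece $i$, so that $\sum_ie_i>D$. The variables
$$F_i=f_i(Q,S_i)-f_i(R,S_i)$$
are independent. The open blocks of piece $i$ hold at most $2/\rho$ cells of $E(Q)\cup E(R)$, so $e_i\rho\le2$.

If $S$ contains none of these cells, then $F_i=0$. This has probability at least $(1-\rho)^{2/\rho}\ge1/16$. If $S$ contains exactly one of them, and that one is a difference, then $F_i=\pm1$. This has probability at least $e_i\rho/16$. Hence
$$1-\max_z\Pr[F_i=z]\ge\min\{1/16,\ e_i\rho/16\}\ge e_i\rho/32.$$
By (3),
$$\Pr\Bigl[\sum_iF_i=0\Bigr]\le C_0\sqrt{\frac{32}{\rho D}}=\frac1{2\sqrt d}.$$

For either string, each $n_i$ in Lemma 4 is binomial with mean at most 1. It exceeds $L$ with probability at most $1/L!$. So the sum formula of that lemma holds for both strings except with probability $2(N+1)/L!\le1/(2\sqrt d)$, since $d\le N$ and $N$ is large. When it holds, equal scores imply $\sum_iF_i=0$. This proves the claim.

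*When to stop.* Bob makes independent random pinned probes. Let $\Phi_t$ be the measure of the pool after $t$ of them, and let $\Psi_t$ be the measure of its far members. He stops at the first $t$ with
$$\Phi_t>N^{10}d^{-t/2}\,\Phi_0,$$
and outputs a string drawn from $\mu$ conditioned on the pool. He does stop, because $\Phi_t\ge\mu(Q)>0$.

By the claim, $d^{t/2}\Psi_t$ is a nonnegative supermartingale whose initial value is at most $\Phi_0$. By the maximal inequality, except with probability $N^{-5}$, we have $\Psi_t\le N^5d^{-t/2}\Phi_0$ for every $t$. In that case $\Psi_t/\Phi_t\le N^{-5}$ when Bob stops, so his output is far with probability at most $N^{-5}$.

Finally, the stopping time $t$ is at least 1 and satisfies $\Phi_t\le\Phi_{t-1}\le N^{10}d^{-(t-1)/2}\Phi_0$. Since $\Phi_0\le\Phi$ and $\Phi_t=\Phi'$, this gives $t\le2\log(\Phi/\Phi')/\log d+O(L)$. ∎

### 5.2 The General-Alphabet Case

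Bob orders $\Sigma$ uniformly at random and uses the run view. A given substring of length $L+1$ is strictly increasing with probability at most $1/(L+1)!$. So all blocks have at most $L$ letters, except with probability $O(N^{-5})$.

Let $\Delta=N$ and $D=C\sqrt{dN}$. If $D>N$, the fallback attack costs only $O(\sqrt{dN}\,L\log K)$ guesses, and Bob uses it. Otherwise $Cd\le D\le\Delta$, and he applies Lemma 5 to the target of kind 1.

The types of the resulting string differ from those of $Q$ in at most $D$ blocks. Bob finds and corrects these one at a time by Lemma 1. Except with probability $O(N^{-5})$, he learns $Q$ with at most
$$\frac{2\log(1/\mu(Q))}{\log d}+O\bigl(\sqrt{dN}\,L^7\log K\bigr)\tag{4}$$
guesses.

### 5.3 The Small-Alphabet Case

The additive term in (4) is too large when the prior has little entropy. We can reduce it in a gap view, because targets of kinds 2 and 3 detect errors in both directions. This lets Bob apply Lemma 5 repeatedly to the errors of his current estimate.

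If $K>N$, the fallback attack costs $O(K^2)$, so assume $K\le N$. Bob first learns the letter counts. For each ordered pair of distinct letters $(b,c)$, he learns the gap view with $A=\{c\}$ and $B=\{b\}$ as follows. He maintains an estimate of all the types that has at most $\Delta$ errors. Initially the estimate is arbitrary and $\Delta=r$. While $\Delta\ge6Cd$, he repeats three steps.

1. Partition the cells into three sets: those estimated vacant with odd index, those estimated vacant with even index, and those estimated occupied. The first two are targets of kind 2 and the third is of kind 3. In each, $E(Q)$ is exactly the set of errors.
2. Apply Lemma 5 to each target with $D=\Delta/6$, and reverse the estimate on the set $E(R)$ that it returns.
3. Replace $\Delta$ by $\Delta/2$.

If the three calls succeed, at most $3D=\Delta/2$ errors remain, which justifies step 3. After the loop, Bob corrects the remaining $O(d)$ errors by Lemma 1. The views $(b,c)$ and $(c,b)$ determine $Q|_{\{b,c\}}$. These restrictions fix the relative order of every two occurrences of letters, and so they determine $Q$.

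There are $O(K^2L)$ calls to Lemma 5, each with additive term $O(dL^6)$. Bob keeps one pool throughout, so the terms $\log(\Phi/\Phi')$ sum to at most $\log(1/\mu(Q))$. Except with probability $O(K^2LN^{-5})=O(N^{-2})$, he learns $Q$ with at most
$$\frac{2\log(1/\mu(Q))}{\log d}+O\bigl(dK^2L^7\bigr)\tag{5}$$
guesses.

### 5.4 Removing the Failure Probability

Given any prior, Bob first replaces it by its average with the uniform distribution. This gives full support and increases $\log(1/\mu(Q))$ by at most 1. It also makes that quantity at most $N\log K+1$.

He runs whichever attack has the smaller additive term. He aborts if the pool becomes empty, or if he exceeds the bound (4) or (5) evaluated at $N\log K+1$. He checks his answer $R\in\Sigma^N$ by testing whether $a(Q,R)=N$. After an abort or a failed check he runs the fallback attack.

The output is now always correct. A failure has probability $O(N^{-2})$ and costs $O(N\log(NK))$ guesses plus the additive term, so its expected cost is absorbed by that term. The fallback attack also covers bounded $N$. This establishes our main result.

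**Theorem 2.** *Let $N,K,d\ge2$, and let $\mu$ be any probability distribution on $\Sigma^N$ known to Bob. There is a randomized attack that always identifies $Q$ and, for each $Q$ with $\mu(Q)>0$, uses an expected number of sequence-alignment guesses at most*
$$\frac{2\log(1/\mu(Q))}{\log d}+O\!\left(\min\{dK^2,\ \sqrt{dN}\log K\}\,\log^7N\right).$$
*The expectation is over Bob's random choices only, and the implied constant is absolute. The guesses have length $O(KN^2)$. No bound on running time is claimed.*

## 6 Consequences and Lower Bounds

**Corollary 3.** *The following expected numbers of guesses suffice.*

*(a) For every $K\ge2$ and every $Q$: $(2+o(1))N\log K/\log N$, with the $o(1)$ uniform in $K$.*

*(b) For every $K\ge 2$ and every $Q$: $K+(2+o(1))NH_0/\log N+O(N/\log^2N)$. This is $K+O_s(N/\log N)$ if, for a fixed $s>1$ and all $i$, the $i$th most frequent letter occurs at most $N/i^s$ times.*

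*(c) For $Q$ drawn from a known prior of entropy $h$: $(2+o(1))h/\log h$ if $K\log N=h^{o(1)}$, and $(2+o(1))h/\log N$ if $h=N^{1-o(1)}$ and $K=N^{O(1)}$.*

**Proof.** For (a), use the uniform prior and $d=N/L^{20}$. The additive term is then $O(N\log K/L^3)$.

For (b), first learn the letter counts with $K$ guesses, and discard the letters that do not occur. At most $N$ letters remain, and if only one remains we are done. Use the same $d$, with the prior that draws letters independently according to their frequencies. Then $\log(1/\mu(Q))=NH_0$, and the additive term is $O(N/L^2)$. Under the Zipf condition, Gibbs' inequality with the weights $1/(i(i+1))$ gives
$$H_0\le\sum_{i\ge1}i^{-s}\log\bigl(i(i+1)\bigr)=O_s(1).$$

For (c), the mean of $\log(1/\mu(Q))$ is $h$. Take $d=h/(K^2L^9)$ in the first case and $d=h^2/(NL^{20})$ in the second. In both cases $\log d=(1-o(1))\log h$, the additive term is $O(h/L^2)$, and $\log h=O(L)$. In the second case $\log h=(1+o(1))\log N$. ∎

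If Bob knows only that $Q$ belongs to a family $\mathcal F$, he can use the uniform prior on $\mathcal F$. The bounds in (c) then hold for every member of $\mathcal F$, with $h=\log|\mathcal F|$.

These bounds can be compared with the standard entropy lower bound. Once the random choices of an always-correct attack are fixed, its score sequences form a prefix code for $Q$ over $N+1$ symbols. So on any prior of entropy $h$, every such attack makes at least $h/\log(N+1)$ guesses in expectation.

It follows that (a) is within a factor $2+o(1)$ of optimal. So is the second bound in (c), for each individual prior that it covers. If $K=N^{o(1)}$ and $h=N^{\alpha+o(1)}$ for a fixed $\alpha>0$, the first bound in (c) is within a factor $2/\alpha+o(1)$ of optimal for each such prior.

Finally, for an integer $h\le N$, let the first $h$ letters of $Q$ be uniform over two letters, and fix the rest. One substitution changes a score by at most 1, so each guess has at most $h+1$ possible scores. This prior has entropy $h$ and requires $h/\log(h+1)$ guesses in expectation. Hence, as a function of $h$, the first bound in (c) cannot be improved by more than a factor $2+o(1)$.

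## 7 Discussion and Future Directions

Over a fixed alphabet, a string with $h$ bits of remaining uncertainty can be identified from about $2h/\log h$ comparisons, provided that $h$ exceeds every fixed power of $\log N$. This holds however the uncertainty is distributed along the string. A limit on the number of comparisons that assumes a leak of one bit per score is therefore too generous by an unbounded factor. Our bounds are asymptotic, and their additive terms are too large to say anything at the length of mitochondrial DNA.

We do not know whether the leading constant 2 can be lowered. We also do not know whether the additive term of Theorem 2 can be reduced to $d\,(\log NK)^{O(1)}$, which would cover priors of low entropy over very large alphabets. It would also be useful to achieve Theorem 2 with guesses of length $O(N)$, or in polynomial time for priors with efficiently computable conditional probabilities.
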